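# Noisy Optimization Complexity Under Locality When Seeds Can Be Replayed

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decock and Teytaud bounded the speed at which *all* search points of a noisy optimization algorithm can approach the optimum. We determine this speed, with its exact constant, when the algorithm may reuse the random seed of an earlier evaluation. On their Bernoulli functions with an interior optimum and optimal value $1-\gamma$, the critical bound on the excess fitness of the $t$-th search point is

$$\bigl(1+\min(\gamma,1-\gamma)+o(1)\bigr)\,\frac{\ln\ln^* t}{t\,\ln t\,\ln\ln t\,\ln\ln\ln t\cdots}.$$

On functions of smoothness $s>2$ with a nondegenerate optimum, the fraction becomes $\ln\ln\ln t/(\ln(s-1)\,t\ln t)$. Neither bound depends on the dimension or on the conditioning. In both cases we also find the exact trade-off between the constant allowed for the search points and the convergence rate of the recommendations.

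**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Theory

**Keywords:** Noisy optimization; local sampling; common random numbers; lower bounds

## 1. INTRODUCTION

When a noisy fitness $f(x,\omega)$ is computed by a simulator, the user can often fix the seed that produces $\omega$ and run it again at another point. This is the method of common random numbers. We study its effect on algorithms that never sample far from the optimum.

Such algorithms were analyzed by Decock and Teytaud [1]. Their lower bound rests on two facts. Near the optimum, few values of $\omega$ give an informative answer, and each of these values yields at most one bit. Replay preserves the first fact and destroys the second. We therefore ask: **how local can an algorithm be if it may replay its seeds?**

Section 1.1 gives the setting and the answer, and Section 1.2 reviews earlier work. The lemmas are proved in Section 2 and the main theorem in Section 3.

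### 1.1 Framework

Let $D=[0,1]^d$ and $0<\gamma\le1$. An objective function is described by its *excess fitness* $g:D\to[0,\gamma]$, which vanishes only at the optimum $x^*$. As in [1], $\omega$ is uniform on $[0,1]$ and

$$f(x,\omega)=\mathbf 1\{\omega\le 1-\gamma+g(x)\}.\tag{1}$$

The protocol is Algorithm 1. The model of [1] is the case $I_t=t$.

> **Algorithm 1. Noisy optimization with replay.**
> The seeds $\omega_1,\omega_2,\dots$ are independent and uniform on $[0,1]$. Their values are never shown. For $t=1,2,\dots$, using its internal randomness $\omega'$ and the earlier answers, the optimizer
> 1. chooses $x_t\in D$ and the index $I_t$ of either a used seed or the first unused one;
> 2. receives the answer $y_t=f(x_t,\omega_{I_t})$;
> 3. recommends a point $\tilde x_t\in D$.

Each call counts as one evaluation, whether or not the seed is replayed. The *level* of seed $i$ is $\ell_i=\omega_i-(1-\gamma)$. This seed answers 0 exactly on the set $\{g<\ell_i\}$.

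We consider two families. In both, $x^*$ is at distance at least $1/L$ from the boundary of $D$, for a given constant $L$.

- $F_\beta$, for $\beta>0$, consists of the functions of [1]: $g(x)=\gamma(\|x-x^*\|/\sqrt d)^\beta$.
- $H_s$, for $s>2$, is a nonparametric family. Put $k=\lceil s\rceil-1$. The partial derivatives of $g$ up to order $k$ are bounded by $L$, those of order $k$ are $(s-k)$-Hölder with constant $L$, and $g(x)\ge\|x-x^*\|^2/L$.

To each family we attach an increasing function $a$, its *clock*.

- For $F_\beta$, let $a(t)=t$ on $[0,1]$ and $a(t)=1+a(\ln t)$ for $t>1$. Then $a(t)=\ln^*t+O(1)$, where $\ln^*t$ is the number of logarithms needed to bring $t$ down to at most 1. Also $1/a'(t)=t\ln t\ln\ln t\cdots$, where only the factors larger than 1 are kept.
- For $H_s$, let $a(t)=\ln\ln t/\ln(s-1)$.

For large $t$, define

$$\psi(t)=a'(t)\ln a(t),\qquad \Phi_h(t)=a^{-1}\bigl(a(t)+h\bigr),\qquad c^*=1+\min(\gamma,1-\gamma).$$

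Thus $\Phi_1(t)=e^t$ for $F_\beta$, and $\Phi_h(t)=t^{(s-1)^h}$ for $H_s$. For $c>0$ and $h\ge0$, we study the requirement

$$g(x_t)\le c\,\psi(t)\quad\text{and}\quad g(\tilde x_t)\le \frac1{\Phi_h(t)}\qquad\text{for all }t\ge n_0.\tag{2}$$

The first inequality is a locality assumption. On both families, $g(x)$ is comparable to a power of $\|x-x^*\|$, so it bounds the distance from every search point to the optimum. When $h=0$, the second inequality adds nothing, since one can take $\tilde x_t=x_t$.

We prove that **Eq. 2 is achievable if and only if $c(1-h)>c^*$.**

Here is the informal reason. A seed of level about $1/t$ locates $x^*$ well enough to last until time $\Phi_1(t)$, which is one unit later on the clock. Locality soon forbids further use of that seed, so a seed of smaller level must be found before this deadline. The best search misses the deadline with probability about $a(t)^{-c/c^*}$. These probabilities, one per clock unit, are summable exactly when $c>c^*$.

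### 1.2 Locality and common random numbers

The locality assumption of [1] is $\|x_t-x^*\|\le Ct^{-\alpha}$ for all $t$, with high probability. Without replay, it forces $\alpha\le1/\beta$ on the functions of [1]. The algorithm R-EDA [2] reaches, up to logarithms, the exponent $1/\beta$ when $\gamma=1$ and $1/(2\beta)$ when $\gamma<1$. Further limits on the convergence of search points under independent noise appear in [3, 4, 5]. A related criterion for bandits is the uniform last-iterate guarantee [6]. For $s$-smooth functions with independent additive noise, the optimal distance from the recommendation to $x^*$ is of order $t^{-(s-1)/(2s)}$ [7].

Common random numbers are usually analyzed as a way to reduce the variance of finite differences. They improve the error of stochastic approximation from $t^{-1/3}$ to $t^{-2/5}$, and to $t^{-1/2}$ under further regularity [8, 9]. The choice of the seed is treated as a decision variable in [10]. These works allow more general noise than Eq. 1.

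For the noise of Eq. 1 we obtain faster rates. On $H_s$, all late search points lie within $o(t^{-1/2})$ of $x^*$, and the exponent of the recommendations can be brought arbitrarily close to $(s-1)/2$. We know of no earlier sharp bound for locality with replay.

Several ideas below are borrowed. Lemma 1 adapts the counting argument of [1]. The factor $\ln a(t)$ arises as in the law of the iterated logarithm for minima of uniform variables [11]. The centering procedure is a Gauss–Seidel iteration followed by Richardson extrapolation, in the spirit of Fabian's bias cancellation [12]. The clock of $F_\beta$ is the generalized logarithm of [13], and the whole sequence of iterated logarithms also appears in unbounded search [14].

## 2. MODELS AND LEMMAS

For both clocks, differentiation gives, outside a discrete set,

$$(\ln\psi)'(t)=-\frac1t-\frac{1+o(1)}{t\ln t}.$$

Hence $t\psi(t)$ eventually decreases to 0, $\psi(t)=t^{-1+o(1)}$, and $\psi(t')\sim\psi(t)$ when $t'\sim t$. Also $a(Ct)-a(t)\to0$ for every $C>0$.

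For the clock of $F_\beta$ we have $a'\le1$ and $a(t)=3+a(\ln\ln\ln t)$ for large $t$. Therefore, for fixed $C>0$,

$$a(t^C)-a(t)=O(1/\ln\ln t).\tag{3}$$

Implicit constants may depend on all fixed parameters, but not on the function in the family.

### 2.1 What a local algorithm can learn

In this subsection $0\le h<1$, $c(1-h)=c^*$ and $\epsilon_t=c\psi(t)$. Fix an algorithm. Fix any $n_0$ such that, for $t\ge n_0$, the sequence $\epsilon_t$ is decreasing and at most $\min(1/t,\gamma/2)$. Put

$$\tau=\inf\{t\ge n_0: g(x_t)>\epsilon_t\},\qquad \Omega=(\omega',\omega_1,\omega_2,\dots).$$

An evaluation at time $t\ge n_0$ is *live* if $0<\ell_{I_t}\le\epsilon_t$.

**LEMMA 1.** *Fix $\Omega$, integers $T$ and $K$, a set $G$ of functions, and a set $\mathcal I$ of seeds. Suppose that each seed outside $\mathcal I$ gives, at each point, the same answer for all $g\in G$. Consider those $g\in G$ for which $\tau>T$ and at most $K$ live evaluations up to time $T$ use a seed of $\mathcal I$. Over these functions, $\tilde x_T$ takes at most $2^{n_0+K}$ values.*

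PROOF. The earlier answers determine $(x_t,I_t)$, and hence whether evaluation $t$ is live. If $n_0\le t<\tau$ and it is not live, then $y_t=\mathbf 1\{\ell_{I_t}\le0\}$. If $I_t\notin\mathcal I$, then $y_t$ is determined by hypothesis. The run can therefore be reconstructed from the list of the remaining answers, padded to length $n_0+K$. □

For large $m$, define the *window* $W_m=(N_m,N_{m+1}]$, where

$$N_m=\bigl\lceil a^{-1}\bigl((1-h)m-1/m\bigr)\bigr\rceil .$$

We have $m=O(\ln\ln N_m)$ for $H_s$ and $m=O(\ln\ln\ln N_m)$ for $F_\beta$. Rounding changes $a(N_m)$ by $O(1/N_m)$, so

$$a(N_{m+1})-a(N_m)=1-h+(1+o(1))\,m^{-2}.$$

Since $a'$ is nonincreasing, this gives

$$Z_m:=\frac1{c^*}\sum_{t\in W_m}\epsilon_t\le\frac{a(N_{m+1})-a(N_m)}{1-h}\,\ln a(N_{m+1})\le\ln m+O(1).\tag{4}$$

Let $\Psi(N)=e^{N^3}$ for $F_\beta$, and $\Psi(N)=N^{s-1}e^{\sqrt{\ln N}}$ for $H_s$. The quantity $a(\Psi(N))-a(N)-1$ is $O(1/\ln\ln N)$ in the first case, by Eq. 3, and $O(1/\sqrt{\ln N})$ in the second. At $N=N_m$, both bounds are $o(m^{-2})$. Thus, for large $m$,

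$$\Phi_h(N_{m+1})\ge\Psi(N_m).\tag{5}$$

A seed is *new* during the window in which it is first used. The window $W_m$ is *quiet* if at most $m^2$ of its live evaluations use a new seed. The next lemma is the source of the constant $c^*$.

**LEMMA 2.** *For every $g$, almost surely on the event $\{\tau=\infty\}$, infinitely many windows are quiet.*

PROOF. Assume first that $\gamma<1$, and put $p_0=\gamma$ and $p_1=1-\gamma$. A seed is *split* once it has given both answers. Let $\mathcal F_t$ be generated by $\omega'$, the first $t$ answers, and the levels of the seeds split by time $t$. The event $\{t<\tau\}$ belongs to $\mathcal F_{t-1}$.

Given $\omega'$, a sequence of answers restricts the levels to a product of intervals. So, given $\mathcal F_t$, the level of an unsplit seed is uniform on

- $[-p_1,p_0]$, if the seed is unused;
- $[-p_1,\underline u]$, if it has only answered 1;
- $(\overline u,p_0]$, if it has only answered 0.

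Here $\underline u$ and $\overline u$ are the smallest and largest values of $g$ at which the seed was tried.

A *discovery* is a live evaluation, before $\tau$, that splits a new seed. Let $\pi_t$ be the probability of a discovery at time $t$, given $\mathcal F_{t-1}$.

*Step 1: late windows without a discovery are quiet.* For new seeds before $\tau$, the intervals above have length at least $\min(p_1,\gamma/2)$. Hence, with conditional probability $O(\epsilon_t)$, evaluation $t$ precedes $\tau$, is live, and uses a new seed that is not yet split. In particular $\pi_t=O(\epsilon_t)$.

By Eq. 4, the expected number of such evaluations in $W_m$ is $O(\ln m)$. By Markov's inequality and Borel–Cantelli, their number is almost surely at most $m^2$ for all large $m$.

If a live evaluation before $\tau$ uses a new seed that is already split, then the evaluation that split it was also live, since $\epsilon_t$ decreases. That evaluation was a discovery in the same window. So, on $\{\tau=\infty\}$, every sufficiently late window without a discovery is quiet.

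*Step 2: almost surely, $\sum_{t\in W_m}\pi_t\le Z_m+o(1)$.* Consider a seed first used in $W_m$, before $\tau$, at a point where $g=u$. Let $y$ be its first answer. Let $\epsilon$ and $\epsilon'$ be the values of $\epsilon_t$ at its first and second uses. Put $\epsilon'=0$ if it has no second use in $W_m$ before $\tau$. Let $H$ be the sum of $\pi_t$ over its uses in $W_m$.

Suppose that $y=1$. A discovery at a later time $t$ requires a level in $(g(x_t),\min(\underline u,\epsilon_t)]$. Along the run, these intervals are pairwise disjoint and contained in $(0,\min(u,\epsilon')]$. The conditional density of the level is at most $1/p_1$. Thus $H\le\min(u,\epsilon')/p_1$.

Suppose that $y=0$. The corresponding intervals $(\overline u,g(x_t)]$ are pairwise disjoint and contained in $(u,\epsilon']$. The density is at most $1/(p_0-\epsilon)$. Thus $H\le\min(\epsilon-u,\epsilon')/p_0+O(\epsilon^2)$.

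Put $v_1=u$ and $v_0=\epsilon-u$. Since $1/p_y\ge1/c^*$, both cases give

$$H\le\frac{\epsilon'}{c^*}+\xi+O(\epsilon^2),\qquad\text{where }\ \xi=v_y\Bigl(\frac1{p_y}-\frac1{c^*}\Bigr).$$

The variable $\xi$ is determined at the first use of the seed. The first answer equals $y$ with conditional probability $p_y+O(\epsilon)$. The conditional mean of $\xi$ is therefore

$$u\Bigl(1-\frac{p_1}{c^*}\Bigr)+(\epsilon-u)\Bigl(1-\frac{p_0}{c^*}\Bigr)+O(\epsilon^2)\le\frac{\epsilon}{c^*}+O(\epsilon^2),$$

because $1-\min(p_0,p_1)/c^*=1/c^*$.

Index the centered variables $\xi$ by the time $t$ of first use. They are martingale differences of size $O(\epsilon_t)$, and $\sum\epsilon_t^2<\infty$. Their series converges almost surely, so their sum over $W_m$ tends to 0. Finally, each time is the first or second use of at most one seed, so the terms $(\epsilon+\epsilon')/c^*$ add up to at most $Z_m$. This proves Step 2.

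*Step 3: infinitely many windows contain no discovery.* For $t\in W_m$, let $\iota_t$ be the indicator of $\sum_{N_m<i\le t}\pi_i\le Z_m+1$. It is $\mathcal F_{t-1}$-measurable. Let $C_m$ be the event that no discovery occurs at a time $t\in W_m$ with $\iota_t=1$. The product

$$\prod_{t\in W_m}\frac{1-\iota_t\mathbf 1\{\text{discovery at }t\}}{1-\iota_t\pi_t}$$

has conditional mean 1 given $\mathcal F_{N_m}$, and vanishes outside $C_m$. For large $m$ it is at most $e^{Z_m+2}$, because $-\ln(1-x)\le x+x^2$ on $[0,1/2]$. By Eq. 4,

$$P(C_m\mid\mathcal F_{N_m})\ge e^{-Z_m-2}\ge \text{const}/m.$$

Lévy's extension of the Borel–Cantelli lemma [15, §12.15] states that adapted events occur infinitely often, almost surely, when the sum of their conditional probabilities diverges. So $C_m$ occurs infinitely often. By Step 2, $\iota_t=1$ for all large $t$, which proves Step 3. Together with Step 1, this proves the lemma for $\gamma<1$.

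If $\gamma=1$, let $\mathcal F_t$ contain the levels of all used seeds. Call a discovery any live first use of a seed before $\tau$. Then $\pi_t\le\epsilon_t$ and $c^*=1$, so Step 2 is immediate. On $\{\tau=\infty\}$, a window without a discovery has no live evaluation with a new seed. Step 3 applies unchanged. □

For $H_s$, we also need functions whose large sublevel sets hide the fine position of the optimum. Put $\rho_j=8^{-j}$.

**LEMMA 3.** *If $L$ is large enough, there are $b>0$ and strongly convex functions $g_\sigma\in H_s$, indexed by sequences $\sigma=(\sigma_j)_{j\ge1}$ of signs, with the following properties. Suppose that $\sigma$ and $\sigma'$ agree at all indices below $j$.*

*(a) A seed with level outside $(0,6\rho_j^2]$ gives the same answers for $g_\sigma$ and $g_{\sigma'}$.*

*(b) If $\sigma_j\ne\sigma'_j$, the two optima are at distance at least $b\rho_j^{s-1}$.*

PROOF. Let $z_1$ be the center of $D$, and let $z_{j+1}=z_j+b\sigma_j\rho_j^{s-1}e_1$, with $b\le1/4$. Let $U_j$ be the ball of center $z_j$ and radius $\rho_j$. Then $U_{j+1}$ lies within distance $3\rho_j/8$ of $z_j$.

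Take a smooth function $\chi$ equal to 1 for $\|v\|\le1/2$ and to 0 for $\|v\|\ge1$. Define

$$\phi_j(x)=\chi\Bigl(\frac{x-z_j}{\rho_j}\Bigr)\bigl(\|x-z_{j+1}\|^2-\|x-z_j\|^2\bigr),\qquad q_\sigma(x)=\|x-z_1\|^2+\sum_{j\ge1}\phi_j(x).$$

The second factor of $\phi_j$ is affine. It is $O(b\rho_j^s)$ on $U_j$, and its gradient is $O(b\rho_j^{s-1})$. So the derivatives of $\phi_j$ of order $i\le k+1$ are $O(b\rho_j^{s-i})$. It follows that the series converges in $C^k$, and that each $D^k\phi_j$ is $(s-k)$-Hölder with constant $O(b)$.

Since $k\ge2$, the functions $D^k\phi_j$ are supported in the disjoint annuli $\rho_j/2\le\|x-z_j\|\le\rho_j$. Any two points meet at most two of these annuli, so $D^kq_\sigma$ is also Hölder with constant $O(b)$.

For small $b$, the Hessian of $q_\sigma$ lies between $I$ and $3I$. Near $x^*=\lim z_j$, the $j$-th partial sum equals $\|x-z_{j+1}\|^2$. Hence $q_\sigma$ and its gradient vanish at $x^*$, and

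$$\tfrac12\|x-x^*\|^2\le q_\sigma(x)\le\tfrac32\|x-x^*\|^2.$$

In particular $q_\sigma\le6\rho_j^2$ on $U_j$. On $D\setminus U_1$ we have $q_\sigma\le d/4$. So $g_\sigma=\gamma q_\sigma/d$ takes values in $[0,\gamma]$, and belongs to $H_s$ for large $L$.

The functions $g_\sigma$ and $g_{\sigma'}$ coincide outside $U_j$, and both are at most $6\rho_j^2$ inside it. This gives (a). Part (b) follows from $\sum_{i>j}\rho_i^{s-1}\le\rho_j^{s-1}/7$. □

### 2.2 Finding and using a good seed

In this subsection we fix $c'>0$, $0<h'<1$ and $0<\eta<1/2$, and put $\epsilon_t=c'\psi(t)$. To treat the families together, set $\beta=2$ for $H_s$ and $k=1$ for $F_\beta$. Let $r_t=\epsilon_t^{1/\beta}$.

A point $z$ is *accurate at time $t$* if $g(z)\le1/\Phi_{h'}(t)$. For large $t$, $\Phi_{h'}(t)$ exceeds a fixed power of $t$ with exponent larger than 1; for $F_\beta$ this follows from Eq. 3. An accurate point therefore satisfies $g(z)=o(\epsilon_t)$ and $\|z-x^*\|=o(r_t)$.

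Define $A>0$ by $g(x^*+re_1)\sim Ar^\beta$ as $r\downarrow0$. We assume that an estimate $\hat A$ is available with $1-\eta\le A/\hat A\le1$.

> **Algorithm 2. A trial at time $t$ around $z$.**
> Take an unused seed. Put $x^-=z+(\eta\epsilon_t/\hat A)^{1/\beta}e_1$ and $x^+=z+(\epsilon_t/\hat A)^{1/\beta}e_1$.
> The trial *succeeds* if the seed answers 0 at $x^-$ and 1 at $x^+$.
> Evaluate $x^-$ first if $\gamma\le1/2$, and $x^+$ first otherwise. Skip the second evaluation if the first rules out success.

If $z$ is accurate, then

$$g(x^-)=\bigl(\eta A/\hat A+o(1)\bigr)\epsilon_t,\qquad g(x^+)=\bigl(A/\hat A+o(1)\bigr)\epsilon_t.\tag{6}$$

For large $t$, a successful seed thus has a level $\ell$ with $\eta\epsilon_t/3\le\ell\le(1+o(1))\epsilon_t$.

**LEMMA 4.** *Let $0<\theta<(1-\eta)^2/c^*$, let $n$ be large, and let $z$ be accurate at all times in $[n,T]$. Run trials one after another from time $n$, starting none after time $T$. They all fail with probability at most $\exp(-\theta\sum_{t=n}^T\epsilon_t)$.*

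PROOF. Put $V(t)=\exp(-\theta\sum_{i=t}^T\epsilon_i)$, so that $V(t)=1$ for $t>T$. We show by backward induction that the probability of failure from time $t$ onward is at most $V(t)$.

By Eq. 6, a trial at time $t$ succeeds with a probability $p=O(\epsilon_t)$ satisfying $p\ge((1-\eta)^2-o(1))\epsilon_t$. It uses a second evaluation with a probability $p'$ satisfying $1+p'\le c^*+o(1)$. The probability of failure is therefore at most

$$\begin{aligned}(1-p')V(t+1)+(p'-p)V(t+2)&\le V(t)\bigl[(1-p')e^{\theta\epsilon_t}+(p'-p)e^{2\theta\epsilon_t}\bigr]\\&=V(t)\bigl[1-p+\theta(1+p')\epsilon_t+O(\epsilon_t^2)\bigr].\end{aligned}$$

For large $t$, the last bracket is at most 1. □

> **Algorithm 3. Centering after a successful trial at time $t$.**
> All evaluations replay the successful seed. Put $B=\lceil t^{1/4}\rceil$. A working point starts at $z$.
> To *measure the chord* along $e_i$, step away from the working point in direction $e_i$, with steps of length $r_t/B$, until the answer is 1. Bisect the last step $B$ times to locate an endpoint. Do the same in direction $-e_i$.
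> A *sweep* moves the working point to the midpoint of the measured chord along $e_i$, for $i=1,\dots,d$ in turn.
> Perform $B$ sweeps. Return the final working point $\hat z$ and the measured length $\hat w$ of its chord along $e_1$.

**LEMMA 5.** *Consider successful trials around accurate points.*

*(a) After such a trial at time $t$, Algorithm 3 makes $O(\sqrt t)$ evaluations, all at points where $g\le(1+o(1))\epsilon_t$.*

*(b) Let $(\hat z_i,\hat w_i)$, $1\le i\le k$, be its outputs after trials at times $t_1<\dots<t_k$. Suppose that $t_1$ and the ratios $t_{i+1}/t_i$ exceed a suitable constant. Let $\bar z$ be the value at 0 of the vector polynomial of degree less than $k$ that takes the value $\hat z_i$ at $\hat w_i$. Then $g(\bar z)\le1/\Phi_{1-o(1)}(t_1)$ as $t_1\to\infty$.*

PROOF. *The family $F_\beta$.* The set $\{g<\ell\}$ is a ball of center $x^*$ and radius $\Theta(r_t)$. The midpoint of a chord along $e_i$ has $i$-th coordinate $x_i^*$. So the working point stays within $o(r_t)$ of $x^*$, and $\|\hat z-x^*\|=O(2^{-B})$.

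Each chord takes $O(B)$ evaluations, all within $r_t/B$ of the ball. This gives (a). Since $k=1$, we have $\bar z=\hat z_1$, and $g(\bar z)\le\exp(-t_1^{1/5})$ for large $t_1$. By Eq. 3, $a(\exp(t_1^{1/5}))=a(t_1)+1-o(1)$. This gives (b).

*The family $H_s$.* Let $P$ be the Taylor polynomial of degree $k$ of $v\mapsto g(x^*+v)$. It has no constant or linear term, and its quadratic part satisfies $Q(v)\ge\|v\|^2/L$. The coefficients of such polynomials lie in a compact set. All neighborhoods and bounds below can therefore be chosen uniformly over $H_s$.

Put $\rho=\sqrt\ell=\Theta(r_t)$ and use the coordinates $x=x^*+\rho v$. The seed answers 0 exactly when $G(v):=\rho^{-2}g(x^*+\rho v)<1$. The function $P_\rho(v)=\rho^{-2}P(\rho v)$ is a polynomial in $(\rho,v)$, with $P_0=Q$. We have $G(v)\ge\|v\|^2/L$, and on bounded sets

$$G=P_\rho+O(\rho^{s-2}).\tag{7}$$

We first describe exact sweeps for $P_\rho$. By the implicit function theorem, for $(\rho,v)$ near $(0,0)$, the equation $P_\rho(v+ue_i)=1$ has simple roots $u_i^\pm(\rho,v)$ near $\pm Q(e_i)^{-1/2}$. These roots depend smoothly on $(\rho,v)$. Let $S_\rho$ be the composition, for $i=1,\dots,d$, of the maps

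$$v\mapsto v+\tfrac12\bigl(u_i^++u_i^-\bigr)(\rho,v)\,e_i.$$

At $\rho=0$, the $i$-th map is the orthogonal projection onto $e_i^\perp$, for the inner product defined by $Q$. Their product preserves the $Q$-norm of $v$ only if every projection fixes $v$, which forces $v=0$. So $S_0$ has $Q$-norm less than 1. By continuity, for small $|\rho|$, the map $S_\rho$ is a contraction of a fixed small $Q$-ball into itself, with a fixed ratio $\kappa<1$. Its fixed point $\zeta(\rho)$ is smooth in $\rho$, and $\zeta(0)=0$.

Now consider an actual measurement from a point $v=o(1)$. Since $G(v)\ge\|v\|^2/L$, each walk stops after $O(B)$ steps. The bisection then locates a root $u$ of $G(v+ue_i)=1$, of the chosen sign, to within $O(2^{-B})$. By Eq. 7, this root is within $o(1)$ of $\pm Q(e_i)^{-1/2}$. There the derivative of $P_\rho(v+ue_i)$ in $u$ is bounded away from 0. Using Eq. 7 again gives $|u-u_i^\pm(\rho,v)|=O(\rho^{s-2})$.

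Both $2^{-B}$ and $\kappa^B$ are smaller than every power of $\rho$. So an actual sweep differs from $S_\rho$ by $O(\rho^{s-2})$. By contraction, the working point remains $o(1)$ and ends within $O(\rho^{s-2})$ of $\zeta(\rho)$.

There are $O(B^2)$ evaluations. Each is within $O(1/B)$ of a point where $G<1$, and hence satisfies $G\le1+o(1)$. This proves (a).

For (b), put $w(\rho)=\rho\,(u_1^+-u_1^-)(\rho,\zeta(\rho))$. We have shown that

$$\hat z=x^*+\rho\zeta(\rho)+O(\rho^{s-1}),\qquad \hat w=w(\rho)+O(\rho^{s-1}).$$

Since $w'(0)=2Q(e_1)^{-1/2}>0$, the point $x^*+\rho\zeta(\rho)$ is a smooth function of $w(\rho)$. Let $R$ be the Taylor polynomial of degree $k-1$ of this function at 0. It depends on $g$ only, and $R(0)=x^*$. Since $k\ge s-1$,

$$\hat z=R(\hat w)+O(r_t^{s-1}),\qquad \hat w=\Theta(r_t).$$

As $t\epsilon_t$ decreases, the hypothesis on the ratios gives $\hat w_{i+1}\le\hat w_i/2$. The Lagrange weights at 0, namely $\prod_{j\ne i}\hat w_j/(\hat w_j-\hat w_i)$, are then at most $2^{k-1}$ in absolute value. Interpolation reproduces $R$, so $\|\bar z-x^*\|=O(r_{t_1}^{s-1})$. For large $t_1$, we conclude that

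$$g(\bar z)=O(\epsilon_{t_1}^{s-1})\le t_1^{-(s-1)}=1/\Phi_1(t_1).\qquad\square$$

## 3. MAIN RESULTS

**THEOREM 1.** *Let $d\ge1$, $0<\gamma\le1$, $c>0$ and $h\ge0$. Consider $F_\beta$ with $\beta>0$, or $H_s$ with $s>2$, together with its clock.*

*(i) If $c(1-h)>c^*$, then for every $\delta>0$ there are an algorithm and an integer $n_0$ such that, for every function in the family, Eq. 2 holds with probability at least $1-\delta$.*

*(ii) If $c(1-h)\le c^*$ and $L$ is large enough, there is a distribution on the family under which every algorithm has probability zero of satisfying Eq. 2. This holds even if $n_0$ may depend on the function and on the run.*

PROOF OF (i). *Parameters.* Choose $c'<c$ and $h'\in(h,1)$ with $c'(1-h')>c^*$, and use the notation of Section 2.2. Choose $\eta$, $\theta$ and $\nu$ such that

$$\theta<\frac{(1-\eta)^2}{c^*},\qquad \frac1{1-h'}<\nu<\theta c'.$$

Choose an integer $M$ so large that $K=\lfloor(1-h')M\rfloor-2$ satisfies $\nu(K-2k)/M>1$.

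Put $n_j=\lceil a^{-1}(j/M)\rceil$. *Stage $j$* consists of the times $n_j\le t<n_{j+1}$, for $j\ge j_0$, where $j_0$ will be large. Since $a(Ct)-a(t)\to0$ for every $C$, we have $n_{j+1}/n_j\to\infty$.

*Initialization.* Average fresh evaluations on a fine grid and select the best grid point. For $H_s$, also estimate $A$ by a second difference near that point; for $F_\beta$, $A$ is known. The functions of each family are equicontinuous, and so are the second derivatives of those in $H_s$. A fixed number of evaluations therefore gives, with probability at least $1-\delta/2$, an admissible $\hat A$ and a point that is accurate throughout the first $K$ stages. We condition on this event.

We then set the algorithm's time counter to $n_{j_0}$. This counter differs from the true time by a constant, which we account for at the end.

*Stages.* Each stage has a center $z$, which is the recommendation throughout the stage. The algorithm runs trials around $z$ until one succeeds, starting none after time $n_{j+1}/2$. After a success, it runs Algorithm 3 and stores the output; the stage is then called *successful*. It spends the rest of the stage evaluating $z$.

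The first $K$ stages use the initial point as their center. A later stage $j$ is *starved* if fewer than $2k$ of the stages $j-K,\dots,j-1$ were successful. If it is not starved, the algorithm selects $k$ of these successful stages, no two adjacent. The new center is the point $\bar z$ of Lemma 5(b) computed from their outputs.

If a stage is starved, or an instruction cannot be carried out, the algorithm evaluates an arbitrary fixed point forever.

*All centers before the first starved stage are accurate.* We argue by induction. Lemma 5(a) shows that a stage with an accurate center finishes on time. Lemma 5(b) applies to the selected stages because $n_{j+1}/n_j\to\infty$. The earliest selected trial satisfies $a(t_1)\ge(j-K)/M$. For large $j_0$, we get $g(\bar z)\le1/\Phi_{1-1/M}(t_1)$, and

$$a(t_1)+1-\frac1M\ \ge\ \frac{j+1}M+1-\frac{K+2}M\ \ge\ \frac{j+1}M+h'.$$

Every time $t$ in stage $j$ satisfies $a(t)<(j+1)/M$. So $\bar z$ is accurate throughout that stage.

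*Starvation is unlikely.* We have

$$\sum_{n_j\le t\le n_{j+1}/2}\epsilon_t=\Bigl(\frac{c'}M+o(1)\Bigr)\ln j .$$

By Lemma 4, given the past, a stage $j$ with an accurate center is unsuccessful with probability at most $j^{-\nu/M}$.

If $j$ is the first starved stage, then at least $K-2k$ of the preceding $K$ stages had an accurate center and were unsuccessful. This has probability at most

$$2^K(j-K)^{-\nu(K-2k)/M}.$$

These bounds are summable in $j$. For large $j_0$, their sum over $j\ge j_0+K$ is at most $\delta/2$.

*Conclusion.* With probability at least $1-\delta$, all centers are accurate. Then $g(\tilde x_t)\le1/\Phi_{h'}(t)$. By Eq. 6, Lemma 5(a), and the relation $\psi(t+O(\sqrt t))\sim\psi(t)$, we also have $g(x_t)\le(1+o(1))c'\psi(t)$, uniformly. The margins $c'<c$ and $h'>h$ absorb the $o(1)$ term and the constant shift of the time counter. This proves Eq. 2 for a deterministic $n_0$. □

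PROOF OF (ii). Increasing $c$ or decreasing $h$ weakens Eq. 2. We may thus assume that $0\le h<1$ and $c(1-h)=c^*$, as in Section 2.1. It suffices to show that, for each fixed large $n_0$, the event $E$ defined by Eq. 2 has probability zero. On $E$ we have $\tau=\infty$.

By Borel–Cantelli, almost surely $|\ell_i|>1/(i\ln^2i)$ for all large $i$, and no level is zero. Hence, for all large $N$,

$$\min_{i\le N}|\ell_i|>\frac1{N\ln^2N}.\tag{8}$$

Write $N=N_m$ and $T=N_{m+1}$. Seeds used by time $N$ have index at most $N$. By Lemma 2 and Eq. 5, almost surely on $E$, there are infinitely many $m$ such that

$$W_m\text{ is quiet},\qquad\text{Eq. 8 holds},\qquad g(\tilde x_T)\le1/\Psi(N).\tag{9}$$

Let $E_m$ be the event that $\tau=\infty$ and Eq. 9 holds. We show that $\sum_mP(E_m)<\infty$. Borel–Cantelli then gives $P(E)=0$.

*The family $F_\beta$.* Take $L\ge4$ and draw $x^*$ uniformly in $[1/4,3/4]^d$, independently of $\Omega$. On $E_m$, a seed of index at most $N$ gives no live evaluation after time $N\ln^2N$, because $\epsilon_t\le1/t$. For large $m$, the number of live evaluations up to time $T$ is thus at most

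$$N\ln^2N+m^2\le N^2.$$

Fix $\Omega$ and apply Lemma 1, with $\mathcal I$ the set of all seeds. On $E_m$, the optimum lies in a union of at most $2^{n_0+N^2}$ balls of radius $O(e^{-N^3/\beta})$, determined by $\Omega$. Therefore

$$P(E_m)=O\bigl(2^{N^2}e^{-dN^3/\beta}\bigr),$$

which is summable.

*The family $H_s$.* Take the function $g_\sigma$ of Lemma 3, with independent fair signs $\sigma_i$ that are independent of $\Omega$. Let $j$ be the least index with $6\rho_j^2\le1/(N\ln^2N)$. Put $J=2m^2$ and

$$\mathcal I=\{i:0<\ell_i\le6\rho_j^2\}.$$

On $E_m$, no seed used by time $N$ belongs to $\mathcal I$, by Eq. 8. So at most $m^2$ live evaluations up to time $T$ use a seed of $\mathcal I$.

Fix $\Omega$ and $\sigma_1,\dots,\sigma_{j-1}$. By Lemma 3(a) and Lemma 1, $\tilde x_T$ takes at most $2^{n_0+m^2}$ values on $E_m$. Since $m=O(\ln\ln N)$, on $E_m$ we have

$$\|\tilde x_T-x^*\|^2=O\bigl(N^{-(s-1)}e^{-\sqrt{\ln N}}\bigr),\qquad \rho_{j+J}^{2(s-1)}\ge N^{-(s-1)}e^{-O((\ln\ln N)^2)}.$$

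For large $m$, this gives $\|\tilde x_T-x^*\|<\frac b2\rho_{j+J}^{s-1}$. By Lemma 3(b), each value of $\tilde x_T$ is then compatible with at most one value of $(\sigma_j,\dots,\sigma_{j+J-1})$. Hence

$$P(E_m)\le2^{n_0+m^2-J}=2^{n_0-m^2},$$

which is summable. □

Taking $h=0$ gives the critical bounds announced in the abstract. The next corollary restates the first of them in terms of distances, as in [1]. Write $\ln_i$ for the $i$-fold logarithm, with $\ln_0t=t$.

Call a bound $\|x_t-x^*\|=O(R_t)$ *achievable* if, for every $\delta>0$, some algorithm satisfies it with probability at least $1-\delta$, with a constant that is uniform over the family.

**COROLLARY 1.** *Consider $F_\beta$ with replay, with $L\ge4$ and any $0<\gamma\le1$. For each $i\ge1$, the bound*

$$\|x_t-x^*\|=O\Bigl(\bigl(t\,\ln t\cdots\ln_{i-1}t\;(\ln_it)^{\lambda}\bigr)^{-1/\beta}\Bigr)$$

*is achievable if and only if $\lambda\le1$. In particular, $\|x_t-x^*\|=O(t^{-\alpha})$ is achievable if and only if $\alpha\le1/\beta$.*

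PROOF. Put $u=\ln_it$. From $a(t)=i+a(u)$ we get

$$\psi(t)\sim\frac{\psi(u)}{t\ln t\cdots\ln_{i-1}t}.$$

We know that $\psi(u)=o(1/u)$ and $\psi(u)=u^{-1+o(1)}$. So the $\beta$-th power of the stated bound, divided by $\psi(t)$, tends to infinity if $\lambda\le1$ and to zero if $\lambda>1$. Apply Theorem 1 with $h=0$. □

## 4. CONCLUSION

The limit $\alpha\le1/\beta$ of [1] survives replay, although a single seed can now yield arbitrarily many bits. With replay, this limit is attained at every noise level.

The proof in [1] uses the convergence of $\sum_tR_t^\beta$, where $R_t$ is the locality radius. Corollary 1 shows that this series decides achievability on every scale built from finitely many iterated logarithms. Its divergence is not sufficient in general: $\sum_tc^*\psi(t)=\infty$, and yet the bound $g(x_t)\le c^*\psi(t)$ cannot be maintained.

Table 1 collects the results.

| Family | Critical bound on $g(x_t)$, up to a factor $1+o(1)$ | Bounds on $g(\tilde x_t)$ achievable when $g(x_t)\le c\psi(t)$ |
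|---|---|---|
| $F_\beta$ | $\dfrac{c^*\ln\ln^*t}{t\ln t\ln\ln t\cdots}$ | $1/\Phi_h(t)$, exactly for $h<1-c^*/c$ |
| $H_s$ | $\dfrac{c^*\ln\ln\ln t}{\ln(s-1)\;t\ln t}$ | $t^{-(s-1)^h}$, exactly for $h<1-c^*/c$ |

*Table 1: Complexity with replay, where $c^*=1+\min(\gamma,1-\gamma)$ and $h\ge0$. In the first row, $\Phi_h$ is a fractional iterate of the exponential.*

The constant in the locality assumption governs the order of convergence of the recommendations. On $F_\beta$, for example, the function $\Phi_{1/2}$ satisfies $\Phi_{1/2}\circ\Phi_{1/2}=\exp$. The half-exponential error $1/\Phi_{1/2}(t)$ is achievable exactly when $c>2c^*$.

### Further work

Our results are asymptotic, and the value of $n_0$ given by the proof is very large. Bounds for moderate budgets would be useful, as would an algorithm that does not need to know $\beta$ or $s$.

The analysis relies on Eq. 1, where every seed reveals a sublevel set of the expected fitness. Other couplings with the same Bernoulli marginals may give other rates. The case of an optimum on the boundary of $D$ is also left open.
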